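# THE CONVERGENCE TIME OF THE HOPFIELD MODEL WITH MULTI-LEVEL NEURONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A symmetric network of $N$ neurons with $q$ output levels each always reaches a stable state. We ask how many state changes this can take when $N$ is fixed and $q$ grows, and whether the placement of the levels matters. With arbitrary levels and thresholds, the worst case lies between the orders $q^{N-6}$ and $q^{N-1}$. With evenly spaced levels and thresholds it is $q^{N-\Theta(\log N)}$.

The upper bound holds for all real weights and every order of updates. It follows from a bound on the length of a lattice path along which a quadratic polynomial decreases.

## I. INTRODUCTION

Fleisher [1] replaced the binary neurons of Hopfield's network [2] by increasing step functions. He showed that the resulting quantized neural network (Q.N.N.) converges wherever the levels and thresholds are placed. His energy argument does not say what the extra levels cost in time, or whether that cost depends on their placement.

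For a fixed number of levels, long transients are well known. Goles and Martínez [3] obtained $2^{N/3}$ steps for synchronous binary networks and $2^{N/6}$ for sequential ones. Exponential examples exist for steepest descent [4], for every update order on sparse graphs [5], and for very sparse problems with five values per variable [6]. The classical upper bounds [7] depend on the size of the weights. We know of no earlier estimate of the exponent of $q$ for a fixed number of neurons.

We show that this exponent is $N-\Theta(1)$ in general. For evenly spaced neurons, which include the usual $Q$-Ising neurons [8], it is $N-\Theta(\log N)$. Thus even spacing shortens the worst case by an unbounded power of $q$, however the weights are chosen.

Our slow networks are counters, as in [3]. Passing energy from one part of a machine to another almost without loss is an idea from reversible computation [9]. The upper bound uses packing and covering arguments from additive combinatorics, including Ruzsa's covering lemma [10], and a splitting of the weights in the spirit of Frank and Tardos [11].

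Section II fixes the model. Section III treats arbitrary levels. Sections IV and V give the lower and upper bounds for evenly spaced levels, and Section VI is the discussion. One estimate needed in Section V is proved in the Appendix.

## II. THE Q.N.N. AND ITS TRANSIENTS

Neuron $i$ has its own levels $Y_{i,0}<\dots<Y_{i,q-1}$ and thresholds $t_{i,1}<\dots<t_{i,q-1}$. We put $t_{i,0}=-\infty$ and $t_{i,q}=+\infty$. The matrix $W$ is symmetric with zero diagonal. Neurons act one at a time by the rule

$$X_i^+=Y_{i,l}\quad\text{if}\quad t_{i,l}<\sum_jW_{ij}X_j\le t_{i,l+1}.\tag{1}$$

The network is *uniform* if the levels of each neuron form an arithmetic progression, and so do its thresholds.

The energy of [1] is

$$E(X)=-\frac12\sum_{i,j}W_{ij}X_iX_j+\sum_iG_i(X_i),\tag{2}$$

where $G_i$ has slope $t_{i,l}$ between $Y_{i,l-1}$ and $Y_{i,l}$. Rule (1) moves $X_i$ to the least level that minimizes $E$. Conversely, any function of the form (2) in which each $G_i$ has strictly increasing slopes defines a Q.N.N.

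A *transient* is a sequence of updates each of which changes the state. Let $T(N,q)$ be the greatest length of a transient in any network, and $U(N,q)$ the greatest length in a uniform network.

Raising all thresholds by a small common amount removes ties without changing the dynamics. We may therefore assume that $E$ decreases strictly along a transient, so that no state recurs. Just after neuron $i$ acts, its value is determined by the others. Hence

$$U(N,q)\le T(N,q)\le Nq^{N-1}.\tag{3}$$

Both constructions below use the following observation.

**Lemma 1**

Let each of $N$ variables range over at most $q$ real values. Let $V\ge0$ have the form (2) with strictly increasing slopes, and call its zeros *legal*. Suppose that no line parallel to a coordinate axis contains three legal states. Let $\Phi$ be a polynomial of degree at most two without square terms.

Consider a sequence of legal states that changes one coordinate at a time and strictly decreases $\Phi$. For large $\kappa$, it is a transient of the network with energy $\kappa V+\Phi$.

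**Proof**

For large $\kappa$, every legal state has less energy than every illegal one. The acting neuron therefore chooses the better of its two legal values. A neuron with fewer than $q$ levels can be given further levels, with thresholds above all inputs occurring in the sequence. ∎

## III. ARBITRARY LEVELS

We first describe the parts of a counter. The following variables have levels $0,\dots,q-1$.

- A *flag* is a variable $f$, contributing $f(f-1)$ to $V$.
- A *register* consists of digits $x_1,\dots,x_m$ and a checksum $z$. It contributes $\sigma(\sigma-1)$ to $V$, where $\sigma=\sum_cx_c-z$.

To *raise* digit $c$, add one to $x_c$ and then to $z$. To *lower* it, subtract one from $z$ and then from $x_c$. Each operation consists of two legal moves, taking $\sigma$ from 0 to 1 and back.

For a base $b$, consider the expression

$$-\beta\sum_{c=1}^mb^{c-1}x_c+fK_0+\sigma(K_1-K_0),\tag{4}$$

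where $K_0,K_1$ are affine functions of other neurons. When $f=1$ the last two terms add up to $K_\sigma$. The idle function $K_{1-\sigma}$ can then be changed at no cost.

Take a sequence of register moves starting at $\sigma=0$. Let $\Delta_t$ be the change of $\beta\sum_c b^{c-1}x_c$ over its first $t$ moves, and put

$$h_{-1}=0,\qquad h_t=\Delta_t-t-1\quad(t\ge0).\tag{5}$$

Start with $f=1$, $K_0=-1$ and $K_1=0$. Just before move $t$, change the idle function from $h_{t-2}$ to $h_t$. Then move $t$ changes (4) by

$$h_t-h_{t-1}-(\Delta_t-\Delta_{t-1})=-1.\tag{6}$$

**Theorem 1**

For $N\ge7$ and $q\ge4N$,

$$T(N,q)\ge\lfloor q/2N\rfloor^{N-6}.$$

**Proof**

Put $m=N-6$ and $b=\lfloor q/2N\rfloor$. We use one register, one flag and four neurons $y_1,\dots,y_4$.

Consider the following list of $\ell=2m(b+1)$ moves: for $c=1,\dots,m$ in turn, raise digit $c$ once and then lower it $b$ times. Suppose the register holds a number in base $b$ whose lowest digit different from $b-1$ is $x_c$. Performing the list up to and including the raising of digit $c$ adds one to that number.

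Take $\beta=\ell+2$, and define $h_t$ by (5) for this list. The numbers $h_t-h_{t-2}$ are congruent to $-2$ modulo $\beta$, so their absolute values $\omega_t$ are positive. Divide the indices $1,\dots,\ell$ into four classes, according to the parity of $t$ and the sign of $h_t-h_{t-2}$.

The levels of $y_j$ are the partial sums of the $\omega_t$ in class $j$, including the empty sum. There are at most $m(b+1)+1\le q$ of them. A state of these four neurons thus selects a set $S$ of indices. Add to $V$ the term

$$\sum_{\substack{t<t'\\ t\notin S,\ t'\in S}}\omega_t\omega_{t'}
=\sum_{t'\in S}\omega_{t'}\Big(\frac{\omega_{t'}}2+\sum_{t<t'}\omega_t\Big)-\frac12\Big(\sum_jy_j\Big)^2.\tag{7}$$

The left side vanishes exactly when $S=\{1,\dots,t\}$ for some $t\ge0$. Call this *position* $t$.

The right side has the form (2). The slope belonging to an index is the sum of the $\omega$'s of all earlier indices in other classes. Consecutive indices lie in different classes, so the slopes of each neuron increase strictly. For the same reason, two positions differ in just one neuron only if they are consecutive. Lemma 1 therefore applies.

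Number the classes so that, with $K_0=-1+y_1-y_2$ and $K_1=y_3-y_4$, advancing to position $t$ changes $K_{t\bmod2}$ from $h_{t-2}$ to $h_t$. Let $\Phi$ be (4) plus $\epsilon(1-2f)\sum_jy_j$, where $0<\epsilon\sum_t\omega_t<1/2$.

From position 0 with $f=\sigma=0$, perform the following cycle.

1. Set $f=1$. This decreases $\Phi$ by 1.
2. Alternately advance one position and make the next move of the list, until one has been added to the register. The advances decrease the $\epsilon$ term, and the register moves decrease $\Phi$ by (6).
3. Now $\sigma=0$ and $K_0=\beta-t-1\ge1$, so setting $f=0$ decreases $\Phi$.
4. Step back to position 0. Each step decreases the $\epsilon$ term and leaves (4) unchanged.

The cycle has at least two moves and can be performed $b^m-1$ times. This gives at least $b^m$ moves. ∎

## IV. EVENLY SPACED LEVELS: THE LOWER BOUND

The neurons $y_j$ above have gaps of about $N$ different orders of magnitude, whereas a uniform neuron has only one gap. We get round this by borrowing the low digits of the counter, which have to be reset anyway when a carry leaves them.

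**Theorem 2**

There is an absolute constant $C$ such that, for $N\ge2$ and $q\ge2N$,

$$U(N,q)\ge\lfloor q/N\rfloor^{N-C\log N}.$$

**Proof**

Put $b=\lfloor q/N\rfloor$. By enlarging $C$ we may assume $N\ge9$. We use only registers and flags, so Lemma 1 yields a uniform network.

Call such a machine *empty* when all variables vanish. Call it *full* when all digits equal $b-1$ and all flags and all $\sigma$'s vanish. We build machines with $n$ digits in total, each with a decreasing legal path of length at least $b^{n-8}$ from empty to full.

For $n=8$, take one register and let $\Phi$ be minus the sum of its variables.

Given such a machine and $1\le m\le n/8$, add a new flag $f$ and a new register with $m$ digits. Let $\Sigma$ be the sum of the old digits and checksums, minus its value in the full state. Choose $\gamma$ larger than the difference of any two values of the old $\Phi$. Let $-\Gamma$ be the value of $\gamma\Sigma$ in the empty state, and put $\beta=\Gamma+2mb+4$. Add $\gamma f\Sigma$ and (4) to $\Phi$.

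It remains to define $K_0$ and $K_1$. To add one to the new register, first raise its lowest digit different from $b-1$, and then lower each preceding digit to zero. This takes at most $2mb$ moves, and no two consecutive moves both change digits. Hence

$$h_t-h_{t-2}\in\{-2\}\cup\{-2\pm\beta b^{c-1}:1\le c\le m\}.\tag{8}$$

Each of these values occurs at most $b-1$ times for each parity of $t$.

Assign disjoint sets of $2m+2$ old digits to $K_0$ and $K_1$. This is possible since $4m+4\le n$. Choose each affine function so that decreasing its first $2m+1$ digits by one produces the respective changes (8). Use the last coefficient and the constant term to arrange that

$$(K_0,K_1)=(-1,0)\ \text{ when full},\qquad (K_0,K_1)=(\Gamma+1,\Gamma+2)\ \text{ when empty}.$$

Suppose $f=1$. By the choice of $\gamma$, both moves in lowering an old digit decrease $\Phi$, provided that this digit does not occur in $K_\sigma$.

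With the old machine full and $f=\sigma=0$, proceed as follows.

1. Set $f=1$, which decreases $\Phi$ by 1.
2. Add one to the new register using (6). Make each required change of the idle function by lowering an old digit. At the end, $\sigma=0$ and $K_0\ge\Gamma+3$.
3. Lower to zero all old digits not assigned to $K_0$. Now $K_1=\Gamma+2$, so subtracting one from the new checksum decreases $\Phi$.
4. Lower the remaining old digits to zero. Now $K_0=\Gamma+1$, so restoring the new checksum decreases $\Phi$.
5. Set $f=0$. This decreases $\Phi$ because $\gamma\Sigma+K_0=1$.

The old machine is now empty. While $f=\sigma=0$ the added terms do not depend on it, so it can run its whole path again. It does so once for each of the $b^m$ values of the new register, which completes the induction.

Each stage uses two neurons besides its digits, and can multiply $n$ by at least $17/16$. After $O(\log N)$ stages we have used all but at most two of the $N$ neurons, and $n=N-O(\log N)$. Any remaining neurons are left unconnected. ∎

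## V. EVENLY SPACED LEVELS: THE UPPER BOUND

A *descent* of a function on the box $\{0,\dots,q-1\}^N$ is a path in the box along which the function strictly decreases, each step changing one coordinate by $\pm1$.

**Theorem 3**

There is an absolute constant $c>0$ with the following property. For each $N$ and all sufficiently large $q$, every descent of a real polynomial of degree at most two has at most $q^{N+2-c\log N}$ points.

The proof shows that the pattern of Section IV cannot be avoided. Prolonging a descent requires new orders of magnitude among the weights. Their number can grow only by a constant factor for each factor $q$ of states that the descent gives up.

In this section the constants in $O(\cdot)$ may depend on $N$, and $o(1)$ refers to $q\to\infty$ with $N$ fixed. We take $c\le1$, so we may assume that every coordinate moves.

**Preparation**

Let the descent have $\ell$ points. Requiring the polynomial $E$ to drop by at least 1 at each step gives linear inequalities in its coefficients, with integer entries of size $O(q)$. By Cramer's rule we may take the coefficients to be integers of size $q^{O(1)}$. We may then assume $0\le E<q^S$ on the box, with an integer $S=O(1)$.

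Let $A$ be the Hessian of $E$. The difference $g_j(x)=E(x+e_j)-E(x)$ equals $A_j\cdot x$ plus a constant, where $A_j$ is row $j$.

For $0\le s\le S$, an *$s$-block* is a maximal stretch of the descent on which $\lfloor E/q^s\rfloor$ is constant. From a point $x$ of the descent, grow a stretch one step at a time, filling first its 1-block, then its 2-block, and so on. Record the following data.

- The order in which the coordinates first change, and the direction of each first change as the stretch grows.
- For each $j$, the least $s_j$ such that coordinate $j$ moves in the $s_j$-block of $x$.
- For each $s$, the number of points of the $s$-block of $x$, rounded down to a power of two $\tau_s$.
- For each set of coordinates, the number of points of the descent agreeing with $x$ on that set, rounded in the same way.

There are $(\log q)^{O(1)}$ possible records. Let $\mathcal G$ be a largest set of points with the same record, so that $|\mathcal G|\ge\ell q^{-o(1)}$. Number the coordinates in the recorded order. Then $1\le s_1\le\dots\le s_N$.

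Put $a(s)=\log_q\tau_s$. The number of $s$-blocks meeting $\mathcal G$ lies between $|\mathcal G|/2\tau_s$ and $\ell/\tau_s$. An $(s+1)$-block contains at most $q$ of the $s$-blocks, so

$$a(0)=0,\qquad a(s)\le a(s+1)\le a(s)+1+o(1).\tag{9}$$

Let $p_k$ be the number of values of $x_{>k}=(x_{k+1},\dots,x_N)$ on $\mathcal G$. By the last item of the record, each of these values is taken by at most $2\ell/p_k$ points. Define $\lambda_k\in[0,1]$, $d$ and $\rho$ by

$$q^{1-\lambda_k}=\frac{p_{k-1}}{p_k},\qquad d=\sum_k\lambda_k,\qquad \rho(s)=\sum_{s_j\le s}\lambda_j\big(d+a(s_j)\big).$$

Then $|\mathcal G|=q^{N-d}$, and we must bound $d$ from below.

Finally, put

$$P_k(H)=\Big\{\sum_{i\le k}\alpha_iA_{ki}:\ \alpha_i\in\mathbb Z,\ |\alpha_i|\le H\Big\},\qquad R_k(H)=P_1(H)+\dots+P_k(H),$$

with $R_0(H)=\{0\}$.

**Lemma 2**

(i) For each $k$ there is a set of at least $q^{1-\lambda_k}$ levels whose set of differences $M_k$ has the following property. For all $m\in M_k$ and $j\le k$ there are integers $|\alpha_i|\le q$ with

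$$\Big|mA_{jk}+\sum_{i<k}\alpha_iA_{ji}\Big|\le2q^{s_j}.\tag{10}$$

(ii) $P_k(q)$ can be covered by $O(q^{d+a(s_k)})$ intervals of length $q^{s_k}$.

**Proof**

(i) Some value of $x_{>k}$ occurs in $\mathcal G$ together with at least $q^{1-\lambda_k}$ values of $x_k$. Take two such points $x,x'$, with $x_k-x'_k=m$.

The stretches grown from them first change coordinate $j$ on leaving points $y,y'$. These agree with $x,x'$ respectively in coordinates $j,\dots,N$. Both changes have the same direction, and each alters $E$ by less than $q^{s_j}$. Thus $|A_j\cdot(y-y')|\le2q^{s_j}$, which is (10).

(ii) Every $s_k$-block meeting $\mathcal G$ contains a point with $|g_k|\le q^{s_k}$. The set $Z$ of all such points of the box therefore has size at least $q^{N-d-a(s_k)}/2$.

Consider integer vectors $\alpha\in[-q,q]^N$ whose values $A_k\cdot\alpha$ are pairwise more than $2q^{s_k}$ apart. The translates $Z+\alpha$ are disjoint, so there are at most $(3q)^N/|Z|$ such vectors. A maximal family gives the covering. ∎

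When $\lambda_k<1$, let $m_k$ be the largest element of $M_k$ and $\gamma_k$ the greatest common divisor of its elements. Then

$$m_k/\gamma_k\ge\tfrac12q^{1-\lambda_k},\qquad\gamma_k\le2q^{\lambda_k}.\tag{11}$$

For the next two lemmas fix $s$, and let $1,\dots,k$ be the coordinates with $s_j\le s$. Call them *old*. Call an integer $t$ *occupied* if some element of $R_k(q^4)$ has absolute value in $[q^t,q^{t+1})$.

**Lemma 3**

At most $36\rho(s)+8$ integers $t\ge s$ are occupied.

**Proof**

Put $\Delta=q^{s+6}$. For a finite set $X$ of reals, let $\mathcal N(X)$ be the measure of $X+[-\Delta,\Delta]$ divided by $2\Delta$. Multiplying $H\ge1$ by a bounded factor changes $\mathcal N(P_l(H))$ and $\mathcal N(R_l(H))$ by bounded factors, since the larger box of coefficients is covered by boundedly many translates of the smaller.

For $l\le k$, put $\varphi_l(h)=\log_q\mathcal N(P_l(q^h))$. This function is nonnegative and nondecreasing. Writing coefficients in base $q$ and using Lemma 2(ii) gives

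$$\varphi_l(6)\le6\big(d+a(s_l)\big)+o(1).\tag{12}$$

Let $H=q^h$ with $5\le h\le6$, and suppose first that $\lambda_l<1$.

Modulo $m_l$, the set $M_l$ generates the multiples of $\gamma_l$, a group of order at most $q$. So any multiple $\gamma_lz$ is a sum of at most $q$ elements of $M_l$ plus a multiple of $m_l$. If $|z|\le Z$ and $Z\ge q^2$, it follows from (11) that $\gamma_lz$ is a sum of $O(Zq^{\lambda_l-1})$ elements of $M_l$.

Add the corresponding relations (10). For each $j\le l$, this expresses $\gamma_lzA_{jl}$ as an integer combination of the $A_{ji}$ with $i<l$. The coefficients are $O(Zq^{\lambda_l})$ and the error is $O(Zq^{\lambda_l+s})$. Applying this first to $A_{ll}$ and then to the $A_{jl}$ with $j<l$, we obtain

$$Y:=\gamma_l^2\,P_l(Hq^{-2\lambda_l})\subset R_{l-1}(O(H))+[-O(\Delta),O(\Delta)].$$

Also $Y\subset P_l(4H)$.

Choose a maximal set $X\subset P_l(H)$ for which the sets $x+Y+[-\Delta,\Delta]$, $x\in X$, are disjoint. Then

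$$|X|\le\frac{\mathcal N(P_l(5H))}{\mathcal N(Y)},\qquad P_l(H)\subset X+Y-Y+[-2\Delta,2\Delta].$$

Dilation by $\gamma_l^2$ does not decrease $\mathcal N$. Therefore

$$\log_q\mathcal N(R_l(H))\le\log_q\mathcal N(R_{l-1}(H))+\varphi_l(h)-\varphi_l(h-2\lambda_l)+o(1).$$

If $\lambda_l=1$, the same inequality without the subtracted term is immediate.

In both cases the $\varphi_l$ terms have integral at most $2\lambda_l\varphi_l(6)$ over $5\le h\le6$. Summing over $l$, integrating and using (12), we get

$$\log_q\mathcal N(R_k(q^5))\le12\rho(s)+o(1).$$

Now take $n$ occupied integers that are at least $s+7$ and pairwise at least 3 apart. Necessarily $n=O(1)$. Combine the corresponding elements of $R_k(q^4)$ with coefficients $0,\dots,q-1$. This gives $q^n$ elements of $R_k(nq^5)$, pairwise more than $2\Delta$ apart. Hence $n\le12\rho(s)+o(1)$, and the lemma follows. ∎

**Lemma 4**

Let $s\le u<v\le S$. Suppose that none of $u,\dots,v+3$ is occupied and that $\sum_{s<s_j\le v}\lambda_j\le1/10$. Then $a(v)\le a(u)+6$.

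**Proof**

Call the coordinates $k+1,\dots,n$ with $s<s_j\le v$ *new*. We remove from $E$ a part that is conserved within blocks, and apply the Appendix to what remains.

*The old entries.* List the $A_{ij}$ with $i\le j\le k$ as a vector $\theta\in\mathbb Z^r$. Let $L(H)$ be the real span of the integer vectors $z$ with Euclidean length $|z|\le H$ and $|z\cdot\theta|<q^u$. Its dimension can increase at most $r$ times. So there is an $H\ge q^3$ with $H=O(q^3)$ and

$$L:=L(H)=L((r+1)H).$$

Choose a basis of $L$ among the vectors defining $L(H)$. By rounding coordinates in this basis, we can approximate any $y\in L$ by an integer vector $z\in L$ with

$$|y-z|\le rH,\qquad |(y-z)\cdot\theta|\le rq^u.$$

The orthogonal projection $\theta'$ of $\theta$ on $L$ has length at most $q^u$. Otherwise some $y\in L$ with $|y|\le r+1$ has $y\cdot\theta=(r+1)q^u$, and rounding $y$ shows that $u$ is occupied.

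Put $\theta^*=\theta-\theta'$, which is orthogonal to $L$. We claim that

$$y\in\mathbb Z^r+L,\quad|y|\le q^3,\quad|y\cdot\theta^*|\le q^{v+3}\quad\Longrightarrow\quad y\in L.\tag{13}$$

Indeed, rounding gives an integer vector $z\in y+L$ with $|z|\le(r+1)H$. Then $|z\cdot\theta|\le q^{v+3}+|z|q^u<q^{v+4}$. Since $u,\dots,v+3$ are unoccupied, $|z\cdot\theta|<q^u$. Hence $z\in L$.

*The remaining entries.* For $i,j\le n$ we construct vectors $\xi_{ij}=\xi_{ji}\in\mathbb R^r$ and put $B_{ij}=A_{ij}-\xi_{ij}\cdot\theta^*$. We maintain a bound $\Omega$ and a positive integer $D\le\Omega$ such that

$$D\xi_{ij}\in\mathbb Z^r+L,\qquad|\xi_{ij}|\le\Omega,\qquad
|B_{ij}|\le\begin{cases}\Omega q^u&\text{if $i$ or $j$ is old,}\\ \Omega q^v&\text{otherwise.}\end{cases}\tag{14}$$

For the old entries, take the unit vectors and $D=\Omega=1$. Each new column $l$ is added in two rounds, first for $j<l$ and then for $j=l$. We show that a round multiplies $\Omega$ by $O(q^{\lambda_l})$, so that $\Omega=O(q^{1/5})$ throughout.

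For $m\in M_l$, take the coefficients in (10) and put $\Xi(m)=\sum_{i<l}\alpha_i\xi_{ji}$. Then

$$mA_{jl}+\Xi(m)\cdot\theta^*=O(\Omega q^{v+1}),\tag{15}$$

with $u$ in place of $v$ if $j$ is old. Define $\xi_{jl}=-\Xi(m_l)/m_l$. By (11) and (15), the size bounds in (14) grow by a factor $O(q^{\lambda_l})$.

For the denominator, put $y=m_l\Xi(m)-m\Xi(m_l)$. Then $|y|=O(\Omega q^2)$, and (15) gives $y\cdot\theta^*=O(\Omega q^{v+2})$. So (13) applies to $Dy$, and $y\in L$. It follows that

$$Dm\xi_{jl}=-D\Xi(m)+Dy/m_l\in\mathbb Z^r+L\qquad\text{for all }m\in M_l.$$

Thus $D\gamma_l$ serves as the denominator after this round. This completes the construction.

*The reduced polynomial.* Fix a value of $x_{>n}$ occurring in $\mathcal G$, and consider the corresponding slice of the box. Call a point of the slice *$j$-cheap* if $|g_j|\le q^v$ there. Such points exist for every $j\le n$.

For two $j$-cheap points $x,x'$, apply (13) to $D\sum_i(x_i-x'_i)\xi_{ji}$. It gives $g_j(x)-g_j(x')=B_j\cdot(x-x')$. Hence there is a quadratic polynomial $F$ on the slice, with Hessian $B$, whose $j$'th difference equals $g_j$ at every $j$-cheap point.

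Consider a $v$-block that meets $\mathcal G$ in this slice. It stays in the slice, and each of its steps changes $E$ by less than $q^v$. So $F-E$ is constant on it, and it is a descent of $F$.

For old $j$, some point of the slice has $|g_j|\le q^s$. By (14), the hypotheses of the Appendix hold for $F$ with $\nu=q^{u+2}$. The slice has $(\log q)^{O(1)}$ cells.

*Counting.* The number of points of $\mathcal G$ in cells that are not thick, over all slices, is at most

$$p_n\,q^{n-k-1/8+o(1)}\cdot\frac{2\ell}{p_k}\le\ell q^{1/10-1/8+o(1)}<\frac{|\mathcal G|}2.$$

The other points of $\mathcal G$ therefore meet at least $|\mathcal G|/4\tau_u$ of the $u$-blocks.

Within one $v$-block, the Appendix covers their energies by $q^{3+o(1)}$ intervals of length $q^{u+2}$. So they meet at most $q^{5+o(1)}$ of the $u$-blocks there. Hence

$$\frac{|\mathcal G|}{4\tau_u}\le q^{5+o(1)}\frac{\ell}{\tau_v},$$

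which proves the lemma. ∎

**Proof of Theorem 3**

Put $t_0=0$. Given $t_i<S$, let $t_{i+1}$ be the least $t$ with $\sum_{t_i<s_j\le t}\lambda_j>1/10$, or $S$ if there is none. There are at most $10d+1$ such stages. Put $\Lambda_i=\sum_{t_i<s_j\le t_{i+1}}\lambda_j$.

Apply Lemmas 3 and 4 with $s=t_i$. In $[t_i,t_{i+1}]$, mark the last unit interval, and every unit interval $[t,t+1]$ for which one of $t,\dots,t+4$ is occupied. At most $5(36\rho(t_i)+8)+1$ intervals are marked.

Across a marked interval, $a$ grows by at most 2, by (9). Across a maximal run of unmarked intervals it grows by at most 6, by Lemma 4. Thus, with an absolute constant $C_0$,

$$a(t_{i+1})\le a(t_i)+C_0\big(\rho(t_i)+1\big).$$

The definition of $\rho$ gives

$$\rho(t_{i+1})\le\rho(t_i)+\Lambda_i\big(d+a(t_{i+1})\big).$$

So stage $i$ multiplies the quantity $1+d+a+\rho$ by at most $(1+C_0)(1+\Lambda_i)$. This quantity starts at $1+d$. It ends at $N$ or more, because $2\tau_S\ge\ell\ge q^{N-d}$. Therefore

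$$N\le(1+d)(1+C_0)^{10d+1}e^d.$$

Hence $d\ge c\log N-1$ for an absolute $c>0$. Since $\ell\le q^{N-d+o(1)}$, the theorem follows. ∎

**Corollary**

There are absolute constants $c',C'>0$ such that, for each $N\ge2$ and all sufficiently large $q$,

$$q^{N-C'\log N}\le U(N,q)\le q^{N-c'\log N}.$$

**Proof**

The lower bound follows from Theorem 2.

In a uniform network, (2) is a quadratic polynomial in the indices of the levels, and it is convex in each index. With ties removed, every update splits into unit steps that strictly decrease it. A transient thus gives a descent at least as long. Theorem 3 and (3) together give the upper bound. ∎

## VI. DISCUSSION

The worst-case convergence time of a Q.N.N. has exponent $N-\Theta(1)$ in general and $N-\Theta(\log N)$ for uniform neurons. Three remarks concern the scope of these results.

(a) In the networks of Theorem 2, every square term of the energy has the same coefficient. After scaling, each neuron adds a bias to its input and rounds to the nearest level. Up to biases and a shift of the levels, this is the midpoint rule that [1] uses for learning.

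(b) The upper bounds hold for every order of updates. The lower bounds use a chosen order and weights of very different sizes. Under random updating that order has positive probability, but we make no claim about the expected time.

(c) We have not determined the exact exponent between $N-6$ and $N-1$, or the constant in front of $\log N$. Theorem 3 requires $q$ to be large in terms of $N$ and gives no information about binary networks.

## APPENDIX

Let $F$ be a real polynomial of degree at most two on $\{0,\dots,q-1\}^n$, with Hessian $B$ and differences $g_j(x)=F(x+e_j)-F(x)$. Let $\nu>0$. Some coordinates $j$ are designated *old*. They are assumed to satisfy $|g_j|\le\nu$ on the box and $q|B_{jk}|\le\nu$ for all $k$. The other $n'$ coordinates are *new*.

Divide the real line into $[-2\nu,2\nu]$ and the intervals $\pm(2^i\nu,2^{i+1}\nu]$, $i\ge1$. Two points belong to the same *cell* if, for every $j$, their values of $g_j$ lie in the same part. A cell is *thick* if its projection on the new coordinates has at least $q^{n'-1/8}$ points.

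**Theorem**

Let $q$ be sufficiently large in terms of $n$. For any descent of $F$ and any thick cell, the values of $F$ at their common points can be covered by $q^3$ intervals of length $\nu$.

**Proof**

Implied constants depend only on $n$. By adding an unused variable, we may assume that there is an old coordinate.

Put $\delta_j=\nu$ if $|g_j|\le2\nu$ on the cell. Otherwise let $\delta_j=2^i\nu$ be such that $\delta_j<|g_j|\le2\delta_j$ on the cell. Number the coordinates so that $\delta_1\le\dots\le\delta_n$, with the old ones first. Define

$$b_{jk}=q|B_{jk}|,\qquad r_{jk}=\max(\delta_j,b_{j1},\dots,b_{jk}),\qquad w_k=\max_j\frac{r_{jk}}{r_{j,k-1}},$$

where $r_{j0}=\delta_j$. For old $k$ we have $w_k=1$.

If two points of the cell agree beyond coordinate $k$, then

$$|B_{jk}|\,|x_k-x_k'|\le(n+4)\,r_{j,k-1}\qquad\text{for every }j.$$

So, given $x_{>k}$, there are $O(1+q/w_k)$ choices of $x_k$. Thickness forces $\prod_k\min(w_k,q)=O(q^{1/8})$, and hence $\prod_kw_k=O(q^{1/8})$. Put

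$$\Pi_k=\prod_{i\le k}(2nw_i^2),\qquad \eta_k=\max_{i\le k}\frac{\delta_i}{\Pi_{i-1}},$$

with $\Pi_0=1$ and $\eta_0=0$. Then $\Pi_n=O(q^{1/4})$.

We claim that

$$b_{jk}\le\eta_j\Pi_k/2n\qquad(j\le k).\tag{A.1}$$

Use induction on $k$. For $j<k$ we have $r_{j,k-1}\le\eta_j\Pi_{k-1}$, so $b_{jk}\le w_k\eta_j\Pi_{k-1}$. By symmetry, $r_{k,k-1}\le w_k\eta_k\Pi_{k-1}$, so $b_{kk}\le w_k^2\eta_k\Pi_{k-1}$. This proves (A.1).

*Cuts.* Call $m$ a *cut* if $\eta_m\le\delta_k/\Pi_k$ for all $k>m$. Both 0 and $n$ are cuts. For consecutive cuts $l<m$, put $\Theta=\Pi_m/\Pi_l$. We claim that

$$\eta_m\le\Theta\,\delta_k/\Pi_k\qquad(l<k\le m).\tag{A.2}$$

Consider the intervals $J_k=[\delta_k/\Pi_k,\ \delta_k/\Pi_{k-1}]$ for $l<k\le m$. They satisfy $\max J_{k+1}\ge\min J_k$. If a point separated their union, all intervals below it would therefore precede all intervals above it. The index of the last one below would be a further cut.

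So the union is an interval. Its upper end is $\eta_m$, and the ratio of its ends is at most $\prod_{l<k\le m}\Pi_k/\Pi_{k-1}=\Theta$. This proves (A.2).

*Pieces.* An *$m$-piece* is a stretch of the descent that starts in the cell and in which each coordinate $k>m$ moves at most $q\Pi_m/\Pi_k$ times. We claim that, in an $m$-piece, the moves of coordinates $1,\dots,m$ decrease $F$ by a total of

$$O(q\,\eta_m\Pi_m).\tag{A.3}$$

Let $x^0$ be the first point of the piece, and put $\Psi(x)=F(x)-F(x^0_{\le m},x_{>m})$. By (A.1), we have $|g_j|=O(\eta_m\Pi_m)$ for $j\le m$ whenever $x_{>m}$ takes a value occurring in the piece. So $|\Psi|=O(q\eta_m\Pi_m)$ on the piece.

A move of a coordinate $k>m$ changes $\Psi$ by at most $\sum_{j\le m}b_{jk}\le\eta_m\Pi_k$. All such moves together change it by $O(q\eta_m\Pi_m)$. The other moves change $\Psi$ exactly as they change $F$. This proves (A.3).

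*Passing from one cut to the next.* Let $1\le l<m$ be consecutive cuts. We show that the cell points of an $m$-piece are covered by $O(\Theta^5)$ $l$-pieces. For $k>l$ put

$$\mu_k=\frac{q\,\Pi_l}{\Theta^2\Pi_k}\ge\frac q{\Pi_n^3}\ge1.$$

Start at the first uncovered cell point. Follow the descent until some coordinate $k>l$ has moved $\lfloor\mu_k\rfloor$ times, or until the $m$-piece ends. The resulting stretch is an $l$-piece. Repeat until all cell points are covered.

Coordinates $k>m$ can end only $O(\Theta^3)$ of these stretches, by the definition of an $m$-piece.

Now let $l<j\le m$. Since $l\ge1$ is a cut, $\delta_j\ge\eta_l\Pi_j>\nu$. So $|g_j|>\delta_j$ at the start of each stretch. By (A.1), the cut condition and (A.2),

$$b_{ij}\le\frac{\delta_j}{2n}\quad(i\le l),\qquad
\frac{b_{jk}\mu_k}q\le\frac{\eta_m\Theta\Pi_k}{2n}\cdot\frac{\Pi_l}{\Theta^2\Pi_k}\le\frac{\delta_j}{2n}\quad(k>l).$$

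Hence $|g_j|\ge\delta_j/2$ throughout the stretch. In a stretch ended by $j$, the moves of $j$ therefore decrease $F$ by at least $\mu_j\delta_j/4\ge q\delta_j/4\Theta^3$. By (A.2) and (A.3), the total available is $O(q\Theta^2\delta_j)$. So $j$ ends $O(\Theta^5)$ stretches, as required.

*Conclusion.* The descent, from its first cell point onward, is an $n$-piece. Pass down through the cuts to the least positive cut $m$. This covers its cell points by $O((\Pi_n/\Pi_m)^5)$ $m$-pieces.

Each of these contains at most $nq$ moves of coordinates beyond $m$. By (A.2), (A.3) and $\delta_1=\nu$, its other moves decrease $F$ by a total of $O(q\Pi_m^2\nu)$. Its values are therefore covered by $O(q\Pi_m^2)$ intervals of length $\nu$.

Altogether $O(q\Pi_n^5)=O(q^{9/4})$ intervals suffice. ∎

## LIST OF REFERENCES

[1] Fleisher M., "The Hopfield model with multi-level neurons", Neural Information Processing Systems (Denver, 1987), American Institute of Physics, 1988.

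[2] Hopfield J. J., "Neural networks and physical systems with emergent collective computational abilities", Proc. Nat. Acad. Sci. USA, Vol. 79 (1982), pp. 2554-2558.

[3] Goles E. and Martínez S., "Exponential transient classes of symmetric neural networks for synchronous and sequential updating", Complex Systems, Vol. 3 (1989), pp. 589-597.

[4] Haken A. and Luby M., "Steepest descent can take exponential time for symmetric connection networks", Complex Systems, Vol. 2 (1988), pp. 191-196.

[5] Michel L. and Scott A., "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut", arXiv:2310.19594.

[6] Heimann S., Hoang H. P. and Hougardy S., "Exponential local search in bounded-occurrence MAX-CSP", arXiv:2610.16898.

[7] Fogelman F., Goles E. and Weisbuch G., "Transient length in sequential iteration of threshold functions", Discrete Applied Mathematics, Vol. 6 (1983), pp. 95-98.

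[8] Bollé D., "Multi-state neural networks based upon spin-glasses: a biased overview", arXiv:cond-mat/0307104.

[9] Bennett C. H., "The thermodynamics of computation - a review", Int. J. Theoretical Physics, Vol. 21 (1982), pp. 905-940.

[10] Tao T. and Vu V., "Additive Combinatorics", Cambridge University Press, 2006.

[11] Frank A. and Tardos É., "An application of simultaneous Diophantine approximation in combinatorial optimization", Combinatorica, Vol. 7 (1987), pp. 49-65.
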